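\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\bF}{\mathbf F}
\newcommand{\hF}{\hat{\mathbf F}}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}
\newcommand{\pad}{\psi^{\mathrm{ad}}}

\title{Adaptive estimation of general additive functionals\\ under unknown sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe a vector $\bt\in[-M,M]^d$, $1\le M\le\infty$, in standard Gaussian noise, and we estimate $\sum_iF(\theta_i)$ without knowing the number $s$ of nonzero coordinates. For $M\le\sqrt{\log d}$ and an arbitrary function $F$, we characterize up to an absolute constant all the risk profiles that one estimator can attain over the sparsity classes. For every $M\ge1$ and every $F$, we show that one estimator is minimax, up to an absolute constant, simultaneously for all $s\ge\sqrt d$. Under a doubling condition on the growth of $F$, which always holds when $M$ is fixed and finite, the optimal adaptive rate on the whole range $1\le s\le d$ is the minimax rate plus an explicit term. In particular, we obtain the optimal adaptive rate for $\sum_i|\theta_i|^\gamma$, $0<\gamma\le1$.
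\end{abstract}

\section{Introduction}\label{sec:intro}

Many quantities attached to a high-dimensional parameter $\bt\in\RR^d$ are additive functionals,
\[
\bF(\bt)=\sum_{i=1}^dF(\theta_i).
\]
Their minimax rates are known in a number of cases. When $F$ is not smooth, these rates are governed by polynomial approximation, as was found for $L_1$ and $\ell_1$ norms \citep{LNS,CL11} and for the entropy \citep{JVHW,WY}.

We work in the sparse Gaussian mean model
\[
y_i=\theta_i+\xi_i,\qquad \xi_i\overset{iid}{\sim}\cN(0,1),\qquad \bt\in\Theta_s=\{\bt\in I^d:\ \|\bt\|_0\le s\},
\]
where $I=[-M,M]\cap\RR$. Throughout, $d\ge3$, $1\le M\le\infty$, and $F:I\to\RR$ is normalized by $F(0)=0$. We write
\[
R(\hF,s)=\sup_{\bt\in\Theta_s}\big(\E_{\bt}(\hF-\bF(\bt))^2\big)^{1/2},\qquad \psi^*(s)=\inf_{\hF}R(\hF,s).
\]
In this model, \citet{CCT17,CCT20} treated the linear and quadratic functionals and the powers $F(t)=|t|^\gamma$. \citet{CC19} then asked for a theory covering general $F$. For $s$ at least of order $\sqrt d$ and $M=\sqrt{\log d}$, they expressed $\psi^*(s)$ through the errors of best polynomial approximation of $F$, under assumptions on the continuity, growth and lack of smoothness of $F$ and on the regularity of these errors.

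The degrees and thresholds of their estimator are tuned with $s$, which is rarely known. The price of not knowing $s$ was determined for $F(t)=t$ by \citet{CCTV}: the squared rate $s^2\log(1+d/s^2)$ becomes $s^2\log(1+d\log d/s^2)$. Weighted linear functionals are studied by \citet{XH}. To our knowledge, the optimal adaptive rate is not known even for the $\ell_1$ norm.

In this paper, we treat adaptation for general $F$. A \emph{profile} is a positive nondecreasing function $\psi$ on a set $\cS\subset\{1,\dots,d\}$. It is \emph{attainable} if some estimator satisfies $R(\hF,s)\le\psi(s)$ for all $s\in\cS$. Define
\[
\kappa=\sup_{t,t'\in I,\ |t-t'|\le1}|F(t)-F(t')|,\qquad \bar F(u)=\sup_{t\in I,\ |t|\le u}|F(t)|.
\]
If $\kappa=0$ then $F=0$, and if $\kappa=\infty$ then all risks are infinite (Lemma~\ref{lem:basic}). We set these two trivial cases aside. No continuity, or even measurability, is required of $F$. Some of our statements use the following assumption.
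\begin{enumerate}
\item[\textbf{(H)}] For some $B\ge1$, we have $\kappa\le B\bar F(B)$, and $\bar F(2u)\le B\bar F(u)$ for all $u\ge B$.
\end{enumerate}
It concerns only the growth of $F$. When $M<\infty$, it holds for every $F$ with $B=2\vee M$. When $M=\infty$, it holds with some $B$ for every bounded $F$, and with $B=2$ for $F(t)=t$ and $F(t)=|t|^\gamma$, $0<\gamma\le1$. We prove three main results.
\begin{itemize}
\item If $M\le\sqrt{\log d}$, then for every $F$ a profile is attainable if and only if it dominates a one-dimensional modulus at every pair of sparsity levels, up to absolute constants (Theorems~\ref{th:upper} and~\ref{th:char}). Under (H) this holds for all $M$, with constants depending on $B$.
\item For every $F$ and every $M$, adaptation over the zone $\sqrt d\le s\le d$ costs only an absolute constant (Theorem~\ref{th:dense}). In particular, the knowledge of $s$ is unnecessary in the zone considered by \citet{CC19}.
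\item Under (H), the optimal adaptive rate over $1\le s\le d$ is $\psi^*(s)$ plus an explicit term (Theorem~\ref{th:rate}). This term depends on the growth of $F$ when $s^2\le d\log d$, and on an approximation problem of degree two when $s^2\ge d\log d$.
\end{itemize}
We deduce the optimal adaptive rate for $F(t)=|t|^\gamma$, $0<\gamma\le1$. Unlike in the linear case, it is not obtained by replacing $d$ with $d\log d$ in the minimax rate. We also show that, for fixed $F$ and $M$, adaptation over all $s$ is free only when the estimator $0$ is already rate optimal.

Moduli of continuity go back to \citet{DL91}, and logarithmic losses due to adaptation to \citet{Lep} and \citet{BL96}. The closest general theory is that of \citet{CL05}, who characterize adaptation through a between-class modulus for linear functionals over convex sets in Gaussian white noise. Our criterion has the same shape as theirs, but here the functional is nonlinear and the classes are not convex. \citet{PW} restore convexity by passing to mixing distributions. They relate the minimax risk of an additive functional over one class to a $\chi^2$ modulus, with a remainder depending on the size of $F$. Our modulus uses conditional divergences instead, which removes the remainder and allows unbounded $F$. Two ingredients of our estimator are due to \citet{JN09,JN18}: building additive statistics from bounds on exponential moments, and combining pairwise statistics by a max--min rule. The proof of Theorem~\ref{th:dense} counts nonzero coordinates through a characteristic function, in the spirit of \citet{CV}.

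\subsection*{Organization of the paper}

Section~\ref{sec:upper} defines the modulus and the estimator, and states the upper bounds. Section~\ref{sec:opt} contains the lower bound, the characterization of attainable profiles and the explicit rates. The theorems are proved in Section~\ref{sec:proofs}, using lemmas gathered in Section~\ref{sec:lemmas}.

\section{Upper bounds}\label{sec:upper}

\subsection{A modulus between two sparsity classes}

For $t\in\RR$, let $\phi_t$ be the density of $\cN(t,1)$, and let $\E_t$ denote the expectation of a function of one observation $y\sim\cN(t,1)$. Let $U$ be a random variable taking finitely many values in $I$, let $Y$ be a real random variable, and let $Q_t$ be the law of $Y$ given $U=t$. We set
\[
\cK(U,Y)=d\sum_t\PP(U=t)\,\KL\big(Q_t,\cN(t,1)\big),
\]
where $\KL$ is the Kullback--Leibler divergence. This is the cost of explaining $d$ independent copies of $Y$ as noisy versions of copies of $U$. We call $(U,U',Y)$ an \emph{$(s,s';\lambda,\lambda')$-triple} if $U$ and $U'$ take finitely many values in $I$ and
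\[
d\,\PP(U\ne0)\le s,\qquad d\,\PP(U'\ne0)\le s',\qquad \cK(U,Y)\le\lambda,\qquad\cK(U',Y)\le\lambda'.
\]
For real $s,s',\lambda,\lambda'\ge0$, the modulus is the supremum over all such triples
\[
\omega(s,s';\lambda,\lambda')=\sup|\Delta|,\qquad \Delta=d\,\E[F(U')-F(U)].
\]
We abbreviate $\omega(s,s';\lambda)=\omega(s,s';\lambda,\lambda)$, which is symmetric in $s$ and $s'$. The modulus is nondecreasing in each argument, and
\begin{equation}\label{eq:scale}
\omega(as,as';a\lambda,a\lambda')\le a\,\omega(s,s';\lambda,\lambda'),\qquad a\ge1.
\end{equation}
To see this, keep a given triple with probability $1/a$, replace it otherwise by $(0,0,\xi)$ with $\xi\sim\cN(0,1)$, and use the convexity of $\KL$.

\subsection{Definition of the estimator and main theorems}

For a profile $\psi$, put $\lambda_\psi(s,s')=1+|\log(\psi(s')/\psi(s))|$. Our criterion is
\begin{equation}\label{eq:C}
\omega\big(s,s';\lambda_\psi(s,s')\big)\le\psi(s')\qquad\text{for all }s\le s'\text{ in }\cS.
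\end{equation}
Assume that it holds. Let $\mathcal J$ be the set of integers $j$ such that $e^{j-1}<\psi(s)\le e^j$ for some $s\in\cS$, and let $s_j$ be the largest such $s$. For $j,k\in\mathcal J$, set
\[
\lambda_{jk}=\lambda_\psi(s_j,s_k),\qquad \beta_{jk}=\lambda_{jk}\,e^{-(j\vee k)},\qquad w_s(t)=\frac1d+\frac{\one_{t\ne0}}s,
\]
and choose a Borel function $g_{jk}:\RR\to\RR$ such that, for all $t\in I$,
\begin{equation}\label{eq:g}
\log\E_te^{\beta_{jk}(g_{jk}-F(t))}\le\lambda_{jk}w_{s_j}(t),\qquad
\log\E_te^{\beta_{jk}(F(t)-g_{jk})}\le\lambda_{jk}w_{s_k}(t).
\end{equation}
This is a convex feasibility problem for a function of one variable. It has a solution by \eqref{eq:C} and Lemma~\ref{lem:dual}. The estimator is
\begin{equation}\label{eq:est}
\hF=\max_{k\in\mathcal J}\min_{j\in\mathcal J}T_{jk},\qquad T_{jk}=\sum_{i=1}^dg_{jk}(y_i)+5(e^j-e^k).
\end{equation}

\begin{theorem}\label{th:upper}
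Let $F$ and $1\le M\le\infty$ be arbitrary. If the profile $\psi$ satisfies \eqref{eq:C}, then the estimator \eqref{eq:est} satisfies $R(\hF,s)\le33\,\psi(s)$ for all $s\in\cS$.
\end{theorem}

Across the zone $s\ge\sqrt d$, the minimax risk may vary by a power of $d$, as it does for the $\ell_1$ norm. This usually entails a logarithmic loss. The next theorem shows that here it never does.

\begin{theorem}\label{th:dense}
Let $F$ and $1\le M\le\infty$ be arbitrary. There are absolute constants $C_1,C_2$ such that, for all integers $\sqrt d\le s\le s'\le d$ and all $\lambda\ge1$,
\begin{equation}\label{eq:dense}
\omega(s,s';\lambda)\le C_1\big(\psi^*(s')+\lambda^{5/2}\psi^*(s)\big),
\end{equation}
and such that one estimator, not depending on $s$, satisfies
\[
R(\hF,s)\le C_2\,\psi^*(s)\qquad\text{for all }\sqrt d\le s\le d.
\]
\end{theorem}

The point of \eqref{eq:dense} is that the confidence parameter $\lambda$ multiplies only the smaller of the two risks.

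\section{Optimality results}\label{sec:opt}

We begin with a constrained risk inequality.

\begin{theorem}\label{th:lower}
Let $F$ and $1\le M\le\infty$ be arbitrary. There is an absolute constant $C_3$ such that, for every estimator $\hF$, all integers $1\le s\le s'\le d$ and all $\lambda\ge1$,
\[
\omega(s,s';\lambda,1)\le C_3\big(e^\lambda R(\hF,s)+R(\hF,s')\big).
\]
\end{theorem}

Apply this with $s=s'$ and $\lambda=1$, and apply Theorem~\ref{th:upper} with $\cS=\{s\}$. Using also \eqref{eq:scale}, we get, with absolute constants,
\begin{equation}\label{eq:minimax}
\psi^*(s)\asymp\omega(s,s;1),\qquad\qquad \frac{\psi^*(s')}{s'}\lesssim\frac{\psi^*(s)}s\quad\text{for }s\le s'.
\end{equation}

Theorem~\ref{th:lower} involves the budgets $(\lambda,1)$, whereas \eqref{eq:C} involves $(\lambda,\lambda)$. The next theorem closes this gap. With Theorem~\ref{th:upper}, it says that \eqref{eq:C} is necessary and sufficient up to a constant factor.

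\begin{theorem}\label{th:char}
Assume either that $1\le M\le\sqrt{\log d}$ and $F$ is arbitrary, or that $1\le M\le\infty$ and (H) holds. If a profile $\psi$ is attainable, then $C_4\psi$ satisfies \eqref{eq:C}. The constant $C_4$ is absolute in the first case and depends only on $B$ in the second.
\end{theorem}

We now make the criterion explicit. All measures on $I$ below are finitely supported, and $|\nu|$ is the total variation of $\nu$. Define
\[
\|\nu\|_*^2=\sum_{k\ge1}\frac1{k!}\Big(\int t^k\,d\nu\Big)^2,\qquad
\rho(s,\tau)=\sup\Big\{\Big|\int F\,d\mu\Big|:\ \mu\ge0,\ |\mu|\le s,\ \|\mu\|_*\le\tau\Big\}.
\]
The function $\rho$ is nondecreasing in each argument and $\rho(as,a\tau)=a\rho(s,\tau)$ for $a>0$. It measures how large $\bF$ can be on signals that are hard to distinguish from $\bt=0$.

\begin{theorem}\label{th:rate}
Let $1\le M\le\infty$ and assume (H). The following statements hold with positive constants depending only on $B$.
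\begin{enumerate}
\item[(i)] For a profile $\psi$ on $\{1,\dots,d\}$, put $\tilde\psi(s)=\psi^*(s)+\rho\big(s,\sqrt{d\lambda_\psi(1,s)}\big)$. If $\psi$ is attainable, then $\tilde\psi\le C_5\psi$. Conversely, if $\tilde\psi\le\psi$, then $C_5\psi$ is attainable.
\item[(ii)] Let
\[
\pad(s)=\psi^*(s)+\rho\big(s,\sqrt{d\log d}\big).
\]
Then $C_6\pad$ is attainable on $\{1,\dots,d\}$, and $\pad(1)\le C_6\kappa\sqrt{\log d}$. Conversely, every estimator with $R(\hF,1)\le\kappa d^{1/4}$ satisfies $R(\hF,s)\ge\pad(s)/C_6$ for all $s$.
\item[(iii)] If $s\le\tau$, then $\rho(s,\tau)\asymp s\,\bar F\big(B+\sqrt{\log(\tau/s)}\big)$. If $s\ge\tau$, then
\[
\rho(s,\tau)\asymp\inf\big\{s\alpha_0+\tau(|\alpha_1|+\alpha_2)\big\},
\]
where the infimum is over $\alpha_0,\alpha_2\ge0$ and $\alpha_1\in\RR$ such that $|F(t)-\alpha_1t|\le\alpha_0+\alpha_2t^2$ on $I$.
\end{enumerate}
\end{theorem}

By (i), the only conflicts between sparsity levels are those with the level $s=1$. By (ii), $\pad$ is the optimal adaptive rate in the sense of Theorems~1 and~2 of \citet{CCTV}: an estimator that improves on it by a large constant at a single $s$ loses a power of $d$ on $\Theta_1$. For $F(t)=t$, we recover their rate.

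For $F(t)=|t|^\gamma$ with $0<\gamma\le1$ and $M=\infty$, \citet{CCT20} proved that $\psi^*(s)^2$ is of order $s^2\log^\gamma(1+d/s^2)$ if $s^2\le d$, and of order $s^2\log^{-\gamma}(1+s^2/d)$ otherwise. For $s\ge\tau$, part (iii) gives $\rho(s,\tau)\asymp st_0^\gamma$ with $t_0=\sqrt{\tau/s}$. Indeed, the lower bound follows by evaluating the constraint at $\pm t_0$, and the upper bound from $|t|^\gamma\le t_0^\gamma+t_0^{\gamma-2}t^2$. This yields the following result.

\begin{corollary}\label{cor:power}
For $F(t)=|t|^\gamma$ with $0<\gamma\le1$ and $M=\infty$, we have, with constants depending only on $\gamma$,
\[
\pad(s)^2\asymp
\begin{cases}
s^2\log^\gamma\Big(1+\dfrac{d\log d}{s^2}\Big)&\text{if }s^2\le d\log d,\\[3mm]
s^2\Big(\dfrac{d\log d}{s^2}\Big)^{\gamma/2}+\dfrac{s^2}{\log^{\gamma}(1+s^2/d)}&\text{if }s^2>d\log d.
\end{cases}
\]
\end{corollary}

At $s^2\asymp d\log d$, the squared risk is inflated by $(\log\log d)^\gamma$. The loss disappears as soon as $s^2\ge d\log d\,(\log\log d)^2$. Some loss near the elbow is unavoidable for all but degenerate functionals.

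\begin{corollary}\label{cor:free}
Fix $1\le M\le\infty$ and $F$ with $0<\kappa<\infty$, not depending on $d$. There is a constant $C$ such that $C\psi^*$ is attainable on $\{1,\dots,d\}$ for every $d$ if and only if $F$ is bounded and not uniformly continuous. In that case, the estimator $0$ is minimax up to a constant for all $s$ and $d$.
\end{corollary}

One case is left open. When $M>\sqrt{\log d}$, (H) is not assumed and $\cS$ contains levels below $\sqrt d$, Theorems~\ref{th:upper} and~\ref{th:lower} still apply, but we do not prove that they match.

\section{Proof of theorems}\label{sec:proofs}

From now on, $A$ and $c$ are positive constants that may change at each occurrence. They are absolute, except under (H), where they may depend on $B$. Theorems~\ref{th:upper} and~\ref{th:lower} rely only on Lemmas~\ref{lem:basic} and~\ref{lem:dual}, so \eqref{eq:minimax} is available in all the other proofs.

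Given a triple, $\mu$ and $\mu'$ denote $d$ times the laws of $U$ and $U'$, restricted to $I\setminus\{0\}$. Thus $|\mu|\le s$, $|\mu'|\le s'$ and $\Delta=\int F\,d(\mu'-\mu)$. We often use $|F(t)-F(t')|\le\kappa(1+|t-t'|)$, as well as the Donsker--Varadhan inequality in the form
\begin{equation}\label{eq:DV}
d\,\E h(U,Y)\le\cK(U,Y)+d\sum_t\PP(U=t)\log\E_te^{h(t,y)}.
\end{equation}
It holds, and $h(U,Y)$ is integrable, whenever $\cK(U,Y)$ and all the $\E_te^{|h(t,y)|}$ are finite.

\subsection{Proof of Theorem~\ref{th:upper}}

Write $\bF=\bF(\bt)$ and $S_{jk}=\sum_ig_{jk}(y_i)$. If $\bt\in\Theta_{s_j}$, then $\sum_iw_{s_j}(\theta_i)\le2$, so \eqref{eq:g} gives $\E_{\bt}e^{\beta_{jk}(S_{jk}-\bF)}\le e^{2\lambda_{jk}}$. We have $z_+^2\le e^z$ and $\lambda_{jk}\ge1\vee|j-k|$. Hence
\[
\E_{\bt}(T_{jk}-\bF-10e^j)_+^2\le\E_{\bt}(S_{jk}-\bF-5e^{j\vee k})_+^2\le\beta_{jk}^{-2}e^{-3\lambda_{jk}}\le e^{2j-|j-k|}.
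\]
In the same way, $\E_{\bt}(\bF-T_{jk}-10e^k)_+^2\le e^{2k-|j-k|}$ for $\bt\in\Theta_{s_k}$.

Let $s\in\cS$ and $e^{m-1}<\psi(s)\le e^m$, so that $\Theta_s\subset\Theta_{s_m}$. Since $\min_jT_{jm}\le\hF\le\max_kT_{mk}$, every $\bt\in\Theta_s$ satisfies
\[
\E_{\bt}\big(|\hF-\bF|-10e^m\big)_+^2\le2e^{2m}\sum_{n\in\mathbb Z}e^{-|n|}\le4.4\,e^{2m}.
\]
Therefore $R(\hF,s)\le12.1\,e^m\le33\,\psi(s)$.

\subsection{Proof of Theorem~\ref{th:dense}}

For $\lambda=\lambda_{\psi^*}(s,s')$ we have $\lambda^{5/2}\psi^*(s)\le Ae^{\lambda-1}\psi^*(s)=A\psi^*(s')$. Moreover, $\lambda_\psi$ is unchanged when $\psi$ is multiplied by a constant. So \eqref{eq:dense} implies that $A\psi^*$ satisfies \eqref{eq:C} on $\{s\ge\sqrt d\}$, and Theorem~\ref{th:upper} provides the estimator.

To prove \eqref{eq:dense}, fix an $(s,s';\lambda,\lambda)$-triple. The mass of $\mu'$ may be much larger than $s$. We show that $\mu'$ can nevertheless be imitated by a signed measure of total variation at most $As\lambda^{5/2}$. Set
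\[
L=\log(es^2/d),\quad m=M\wedge\sqrt L,\quad x=\frac L{m^2},\quad n=\frac L{\log(ex)},\quad K=\frac n{14m},\quad h=\frac m{2n}.
\]
Then $L,m,x\ge1$ and $m^2\le n\le L$, so that $h\le1/2$.

\medskip
$1^\circ$. \textit{A bound on the Fourier transform.} Let $\chi(u)=\int(e^{iut}-1)\,d(\mu'-\mu)$. We claim that
\begin{equation}\label{eq:chi}
|\chi(u)|\le As\sqrt\lambda\qquad\text{for }0\le u\le K.
\end{equation}
By Lemma~\ref{lem:fourier}, $|\chi(u)|\le5s\sqrt\lambda\,e^{(u^2-L)/2}$, which gives this bound for $u\le\sqrt L$. If $M\ge\sqrt L$, then $K\le\sqrt L$ and we are done. So assume $m=M$ and fix $u\in[\sqrt L,K]$. Lemma~\ref{lem:fourier}, applied on the frequencies $[0,1]$, gives $\int t^2\,d(\mu+\mu')\le AM^2s\sqrt\lambda$.

Let $N=\lceil2eMu\rceil$, so that $6\le N\le7Mu\le n/2$. Let $p$ be the Taylor polynomial of $\chi$ at $0$ of degree $N-1$. For real $v$,
\[
|\chi(v)-p(v)|\le\frac{|v|^N}{N!}\int|t|^N\,d(\mu+\mu')\le As\sqrt\lambda\Big(\frac{eM|v|}N\Big)^N\le As\sqrt\lambda\Big(\frac{|v|}{2u}\Big)^N.
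\]
With $v_0=\sqrt{L/2}$, it follows that $|p|\le As\sqrt\lambda\,\big(e^{-L/4}+(v_0/2u)^N\big)$ on $[-v_0,v_0]$. By the extremal property of Chebyshev polynomials \citep{Timan}, a real polynomial of degree at most $N$ that is bounded by $1$ on this interval is bounded by $(2u/v_0)^N$ at $u$. Applying this to the real and imaginary parts of $p$, we obtain
\[
|\chi(u)|\le As\sqrt\lambda\,\big(1+(2u/v_0)^Ne^{-L/4}\big).
\]
Since $2u/v_0\le\sqrt x$ and $x^{N/2}\le x^{n/4}\le e^{L/4}$, this proves \eqref{eq:chi}.

Write $\mu'=\mu_0'+\mu_1'$, where $\mu_0'$ is the restriction of $\mu'$ to $[-h,h]$. As $h=1/(28K)$, Lemma~\ref{lem:fourier} and \eqref{eq:chi} give
\begin{equation}\label{eq:split}
|\mu_1'|+\frac1h\Big|\int t\,d\mu_0'\Big|+\frac1{h^2}\int t^2\,d\mu_0'\le As\sqrt\lambda.
\end{equation}

\medskip
$2^\circ$. \textit{Compression of $\mu_0'$.} Now let $N=\lceil10n\lambda\rceil$, and let $p$ be any real polynomial of degree at most $N$ with $|p|\le1$ on $[-m,m]$. Bernstein's inequality \citep{Timan}, applied twice, gives $|p'|\le AN/m$ and $|p''|\le AN^2/m^2$ on $[-m/2,m/2]$. Since $Nh/m\le6\lambda$, Taylor's formula and \eqref{eq:split} give
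\[
\Big|\int(p-p(0))\,d\mu_0'\Big|\le As\lambda^{5/2}.
\]
By the Hahn--Banach, Riesz and Carath\'eodory theorems, this linear form is represented by a finitely supported signed measure $\nu$ on $[-m,m]$ with $|\nu|\le As\lambda^{5/2}$.

The moments of orders $1,\dots,N$ of $\sigma=\mu_0'-\nu$ vanish. By \eqref{eq:split}, its moment of order $k>N$ is at most $As\lambda^{5/2}m^k$ in absolute value. For such $k$, we have $em^2/k\le e\log(ex)/(10x)\le(ex)^{-1/2}$. Therefore
\begin{equation}\label{eq:sigma}
\|\sigma\|_*^2\le As^2\lambda^5\sum_{k>N}\Big(\frac{em^2}k\Big)^k\le As^2\lambda^5e^{-5L\lambda}\le Ad.
\end{equation}

\medskip
$3^\circ$. \textit{Two non-adaptive estimators.} Let $k\in\{s,s'\}$. By \eqref{eq:minimax} and Lemma~\ref{lem:basic}, $r_k=\omega(k,k;1)\vee\kappa\sqrt k$ is at most $A\psi^*(k)$. Lemma~\ref{lem:dual} gives a function $g_k$ with $\log\E_te^{\pm(g_k-F(t))/r_k}\le w_k(t)$ on $I$. Put $G_k(t)=\E_tg_k$ and $b_k=F-G_k+G_k(0)$. Then
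\begin{equation}\label{eq:pilot}
|b_k(t)|\le\frac{3r_k}k,\qquad \E_t\Big[\cosh\frac{g_k-F(t)}{r_k}-1\Big]\le4w_k(t),
\end{equation}
the first bound coming from Jensen's inequality. In particular, $\E_0g_k^2\le8r_k^2/d$.

The variable $Z=\int(e^{ty-t^2/2}-1)\,d\sigma(t)$ satisfies $\E_0Z^2=\|\sigma\|_*^2$ and $\int(G_k-G_k(0))\,d\sigma=\E_0[g_kZ]$. By \eqref{eq:sigma} and the Cauchy--Schwarz inequality, $|\int(b_s-b_{s'})\,d\sigma|\le A(r_s+r_{s'})$. Since $\mu'=\mu_1'+\nu+\sigma$ and $|\sigma|\le s'+|\nu|$, we get
\begin{align}
\Big|\int b_s\,d(\mu'-\mu)\Big|&\le\frac{3r_s}s\big(|\mu|+|\mu_1'|+|\nu|\big)+\frac{3r_{s'}}{s'}\big(s'+|\nu|\big)+A(r_s+r_{s'})\nonumber\\
&\le A\big(\psi^*(s')+\lambda^{5/2}\psi^*(s)\big),\label{eq:bias}
\end{align}
where the last step uses the second part of \eqref{eq:minimax}.

\medskip
$4^\circ$. \textit{Fluctuations.} We apply Lemma~\ref{lem:pilot} with $g=g_s$ and $r=r_s$, and we bound the function $W$ defined there. By \eqref{eq:pilot}, $W\le8w_s$. Hence $dW(0)+\int W\,d(\mu+\mu_1')\le A\sqrt\lambda$.

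It remains to integrate $W$ against $\mu_0'$. Let $\zeta=\cosh(g/r)-1$, so that $W(t)\le2\E_t\zeta$ and $\E_0\zeta\le4/d$. We have $|F(\pm1)|\le\kappa\le r/\sqrt s$, and $\cosh(a+z)-1\le A(\cosh a-1+z^2)$ for all real $a$ and $|z|\le1$. So \eqref{eq:pilot} gives $\E_{\pm1}\zeta\le A/s$. Next, for $|t|\le1/2$,
\[
\phi_t\le A\phi_0+At^2(\phi_1+\phi_{-1}),
\]
because $e^{|ty|}\le e$ if $|ty|\le1$, and $e^{|ty|}\le t^2y^2e^{|y|/2}\le At^2e^{|y|}$ otherwise. Consequently, by \eqref{eq:split},
\[
\int W\,d\mu_0'\le\frac{As'}d+\frac As\int t^2\,d\mu_0'\le A\sqrt\lambda.
\]
Lemma~\ref{lem:pilot} and \eqref{eq:bias} now yield \eqref{eq:dense}.

\subsection{Proof of Theorem~\ref{th:lower}}

We may assume that both risks are finite. By \eqref{eq:scale}, it suffices to bound $|\Delta|$ for an $(s/10,s'/10;\lambda/10,1/10)$-triple. Let $(\mathbf U,\mathbf U',\mathbf Y)$ consist of $d$ independent copies of this triple, and let $Q$ be its law.

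\medskip
\textbf{The estimator is close to both values of the functional:} By Markov's inequality, each of the events $\{\mathbf U\notin\Theta_s\}$ and $\{\mathbf U'\notin\Theta_{s'}\}$ has probability at most $1/10$. Let $P$ be the law of $(\mathbf U,\mathbf U+\boldsymbol\xi)$, with $\boldsymbol\xi$ an independent standard Gaussian vector. The divergence of the law of $(\mathbf U,\mathbf Y)$ from $P$ equals $\cK(U,Y)\le\lambda/10$. The event
\[
E=\big\{\mathbf U\in\Theta_s,\ |\hF(\mathbf Y)-\bF(\mathbf U)|>e^{\lambda+7}R(\hF,s)\big\}
\]
satisfies $P(E)\le e^{-2\lambda-14}$. By the data processing inequality,
\[
Q(E)\le\frac{\lambda/10+\log2}{2\lambda+14}\le\frac1{20}.
\]
The same holds with $(\mathbf U',s',1)$ in place of $(\mathbf U,s,\lambda)$.

Let $V=d\,\E(F(U')-F(U))^2$. By Chebyshev's inequality, $|\bF(\mathbf U')-\bF(\mathbf U)-\Delta|>2\sqrt V$ with probability at most $1/4$. The five probabilities add up to less than one, so
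\begin{equation}\label{eq:low}
|\Delta|\le e^{\lambda+7}R(\hF,s)+e^8R(\hF,s')+2\sqrt V.
\end{equation}

\textbf{Bounding $V$:} Let $a=\sqrt{2\log(d/s')}$. Define $\ell(t,y)=|y-t|$ for $t\ne0$ and $\ell(0,y)=(|y|-a)_+$. If $U=0$ and $U'\neq0$, then $|F(U')|\le\bar F(a)+\kappa(1+(|U'|-a)_+)$ and $(|U'|-a)_+\le\ell(U,Y)+\ell(U',Y)$. The symmetric case is identical, and $|U-U'|\le\ell(U,Y)+\ell(U',Y)$ if both are nonzero. So in all cases
\[
|F(U')-F(U)|\le(\kappa+\bar F(a))\one_{(U,U')\ne(0,0)}+\kappa\,\ell(U,Y)+\kappa\,\ell(U',Y).
\]
We have $\E_te^{\ell^2(t,y)/4}=\sqrt2$ for $t\ne0$, and
\[
\E_0e^{\ell^2(0,y)/4}\le1+2\int_0^\infty e^{u^2/4}\phi_0(a+u)\,du\le1+\sqrt2\,\frac{s'}d.
\]
By \eqref{eq:DV}, $d\,\E\ell^2(U,Y)$ and $d\,\E\ell^2(U',Y)$ are at most $A(\lambda+s')$. Lemma~\ref{lem:basic} then gives
\[
\sqrt V\le A\sqrt{s'}\,(\kappa+\bar F(a))+A\kappa\sqrt\lambda\le A\psi^*(s')+A\sqrt\lambda\,\psi^*(s).
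\]
Together with \eqref{eq:low}, this proves the theorem.

\subsection{Proof of Theorem~\ref{th:char}}

Let $s\le s'$ in $\cS$ and $\lambda=\lambda_\psi(s,s')$. We have
\[
\omega(s,s';\lambda)\le A\big(\omega(s,s';\lambda,1)+\psi^*(s')+\lambda^{10}\psi^*(s)\big).
\]
For $s\ge\sqrt d$, this follows from \eqref{eq:dense}. For $s<\sqrt d$, it follows from Lemma~\ref{lem:sym} if $M\le\sqrt{\log d}$, and from Lemmas~\ref{lem:rho}(a) and~\ref{lem:sparse} under (H). Now $\psi^*\le\psi$ and $e^\lambda\psi(s)=e\psi(s')$. By Theorem~\ref{th:lower}, the right-hand side is therefore at most $A\psi(s')$.

\subsection{Proof of Theorem~\ref{th:rate}}

$1^\circ$. \textit{Proof of (i).} The first assertion follows from Lemma~\ref{lem:rho}(a) and Theorem~\ref{th:lower}. For the second, let $s\le s'$ and $\lambda=\lambda_\psi(s,s')$, which is at most $\lambda_\psi(1,s')$. By \eqref{eq:dense} and Lemma~\ref{lem:sparse},
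\[
\omega(s,s';\lambda)\le A\big(\psi^*(s')+\rho(s',\sqrt{d\lambda})+\lambda^{5/2}\psi^*(s)\big)\le A\psi(s'),
\]
and Theorem~\ref{th:upper} applies to $A\psi$.

\medskip
$2^\circ$. \textit{Proof of (iii) for $s\le\tau$.} The lower bound is Lemma~\ref{lem:rho}(c) with $u=B+\sqrt{\log(\tau/s)}$. For the upper bound, let $\mu$ be as in the definition of $\rho$. By the Cauchy--Schwarz inequality,
\[
\int(e^{t^2/4}-1)\,d\mu\le\|\mu\|_*\Big(\sum_{k\ge1}\frac{(2k)!}{16^k(k!)^2}\Big)^{1/2}\le\tau.
\]
Take $u=B+\sqrt{8\log(\tau/s)}$. For $|t|>u$, we have $|F(t)|\le\kappa(1+|t|)\le A\kappa e^{-u^2/8}(e^{t^2/4}-1)$. Hence $\int|F|\,d\mu\le s\bar F(u)+A\kappa s$, and (H) gives the result.

\medskip
$3^\circ$. \textit{Proof of (iii) for $s\ge\tau$.} The upper bound on $\rho$ holds because $\|\mu\|_*\le\tau$ implies $|\int t\,d\mu|\le\tau$ and $\int t^2\,d\mu\le\sqrt2\,\tau$.

For the converse, write $\rho=\rho(s,\tau)$ and $\epsilon(t)=\rho\,(1/s+t^2/\tau)$. Take $t>0>t'$ in $I\cap[-B,B]$. The measure $\delta_t/t+\delta_{t'}/|t'|$ has zero first moment, so Lemma~\ref{lem:rho}(d) gives
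\[
\Big|\frac{F(t)}t-\frac{F(t')}{t'}\Big|\le A\Big(\frac{\epsilon(t)}{|t|}+\frac{\epsilon(t')}{|t'|}\Big).
\]
The function $\epsilon(t)/|t|$ is minimal at $\pm t_0$, where $t_0=\sqrt{\tau/s}\le1$. Put $\alpha_1=F(t_0)/t_0$. Comparing negative points with $t_0$, and positive points with $-t_0$, we get $|F(t)-\alpha_1t|\le A\epsilon(t)$ on $I\cap[-B,B]$.

By Lemma~\ref{lem:rho}(c), $\kappa\le A\rho/\tau$. Taking $t=1$ then shows that $|\alpha_1|\le A\rho/\tau$. For $|t|>B$, it follows that $|F(t)-\alpha_1t|\le A\rho t^2/\tau$. So $\alpha_1$, $\alpha_0=A\rho/s$ and $\alpha_2=A\rho/\tau$ satisfy the constraint, and the infimum is at most $A\rho$.

\medskip
$4^\circ$. \textit{Proof of (ii).} By \eqref{eq:minimax} and the homogeneity of $\rho$, $\pad(s)\le As\,\pad(1)$. Thus $\lambda_{\pad}(1,s)\le A\log d$, and $A\pad$ is attainable by (i).

Lemma~\ref{lem:rho}(a) and \eqref{eq:minimax} give $\rho(s,\sqrt d)\le A\psi^*(s)$. If $s\le d^{1/3}$, then (iii) and (H) give $\rho(s,\sqrt{d\log d})\le A\rho(s,\sqrt d)$, so that $\pad(s)\le A\psi^*(s)$. This proves the lower bound for such $s$ and, with Lemma~\ref{lem:basic}, the bound on $\pad(1)$.

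For any $s$ and any estimator, and without (H), Lemma~\ref{lem:rho}(a) and Theorem~\ref{th:lower} with $\lambda=1+(\log d)/12$ give
\begin{equation}\label{eq:origin}
\rho\big(s,\sqrt{d\log d}\big)\le A\big(d^{1/12}R(\hF,1)+R(\hF,s)\big).
\end{equation}
If $s>d^{1/3}$, then $\kappa d^{1/3}\le A\rho(s,\sqrt d)\le A\psi^*(s)$ by Lemma~\ref{lem:rho}(c). So when $R(\hF,1)\le\kappa d^{1/4}$, the right-hand side of \eqref{eq:origin} is at most $AR(\hF,s)$. This completes the proof.

\subsection{Proof of Corollary~\ref{cor:free}}

If $F$ is not uniformly continuous, there are $\delta>0$ and arbitrarily close points $t,t'$ with $|F(t)-F(t')|\ge\delta$. Compare the vectors having $s$ coordinates equal to $t$, respectively $t'$, and zeros elsewhere. The two-point bound gives $\psi^*(s)\ge s\delta/4$. If $F$ is also bounded, the estimator $0$ has risk at most $s\sup|F|$, which proves the ``if'' part.

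For the converse, we first bound $\psi^*$ from above. For $0<\eta\le1$, let $\kappa_\eta$ be the supremum of $|F(t)-F(t')|$ over $|t-t'|\le\eta$. Let $F_\eta$ be the piecewise linear interpolant of $F$ on a regular grid of $I$ with mesh at most $\eta$, extended by constants outside $I$. It is Lipschitz, and it is within $\kappa_\eta$ of $F$ on $I$.

Choose a real Schwartz function $k$ with integral one and compactly supported Fourier transform, dilated so that $|F_\eta*k-F_\eta|\le\eta$. Then $k=k_1*\phi_0$ for a Schwartz function $k_1$. The function $g=F_\eta*k_1$ is Lipschitz and $\E_tg=F_\eta*k(t)$. The estimator $\sum_i(g(y_i)-\E_0g)$ shows that
\begin{equation}\label{eq:band}
\psi^*(s)\le2s(\kappa_\eta+\eta)+C_\eta\sqrt d,
\end{equation}
where $C_\eta$ does not depend on $s$ or $d$.

Assume now that $C\psi^*$ is attainable for every $d$. By \eqref{eq:origin} and Lemmas~\ref{lem:basic} and~\ref{lem:rho}(b), there is a constant $C'$ such that, for all $t\in I$ and all $s\le d$,
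\[
|F(t)|\le C'\big(d^{1/4}+\psi^*(s)\big)\Big(\frac1s+\frac{e^{t^2/2}}{\sqrt{d\log d}}\Big).
\]
Take $s=\lceil\sqrt d\rceil$, use \eqref{eq:band} with $\eta=1$, and let $d\to\infty$. This shows that $F$ is bounded. If $F$ were uniformly continuous, \eqref{eq:band} would give $\psi^*(s)=o(s)$ for $s=\lceil\sqrt{d\log d}\rceil$. The last display would then force $F=0$, a contradiction.

\section{Lemmas}\label{sec:lemmas}

We write $\Phi$ for the standard normal distribution function. Let $[y]$ be obtained by projecting $y$ onto $I$ and rounding to an integer towards zero. Then $F([y])$ is a Borel function of $y$, and $|F([y])-F(t)|\le\kappa(2+|y-t|)$ for $t\in I$.

\begin{lemma}\label{lem:basic}
For $1\le s\le d$, and also when $\kappa=\infty$,
\[
c\sqrt s\,\Big(\kappa+\bar F\big(\sqrt{2\log(d/s)}\big)\Big)\le\psi^*(s)\le A\kappa s\sqrt{\log d}.
\]
\end{lemma}

\begin{proof}
Let $g(y)=F([y])\one_{|y|>4\sqrt{\log d}}$. Then $\E_t(g-F(t))^2\le A\kappa^2\log d$ on $I$, and $\E_0g^2\le A\kappa^2/d^2$. Minkowski's inequality, applied to $\sum_ig(y_i)$, gives the upper bound.

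Consider two equally likely hypotheses, with data densities $p_0,p_1$, under which a functional takes values differing by $\delta$. The Bayes squared risk is at least $\frac{\delta^2}4\int p_0\wedge p_1$. For independent priors on $s$ disjoint blocks of coordinates, the Bayes squared risks add up. Using blocks of one coordinate, equal to $t$ or $t'$ with $|t-t'|\le1$, we get $\psi^*(s)\ge c\kappa\sqrt s$.

Next use blocks of size $n=\lfloor d/s\rfloor$. Each block is either zero, or has one uniformly placed coordinate equal to $t\in I$, where $0<|t|\le\sqrt{2\log n}$. The likelihood ratio in a block is at least
\[
Z=\frac1n\sum_{i=1}^ne^{ty_i-t^2/2}\one_{ty_i\le t^2}.
\]
Under the zero hypothesis, $Z$ has mean $1/2$ and variance at most $e^{t^2}\Phi(-|t|)/n\le1/2$. Since $1\wedge Z\ge Z-Z^2/4$, we get $\int p_0\wedge p_1\ge5/16$. Hence $\psi^*(s)\ge c\sqrt s\,\bar F(\sqrt{2\log n})$. Finally, $\bar F(\sqrt{2\log(d/s)})\le\bar F(\sqrt{2\log n})+2\kappa$.
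\end{proof}

\begin{lemma}\label{lem:dual}
Let $s,s',\lambda,r>0$ with $r\ge\omega(s,s';\lambda)$, and let $\beta=\lambda/r$. There is a Borel function $g$ such that, for all $t\in I$,
\[
\log\E_te^{\beta(g-F(t))}\le\lambda w_s(t),\qquad\log\E_te^{\beta(F(t)-g)}\le\lambda w_{s'}(t).
\]
\end{lemma}

\begin{proof}
We look for $h=\beta g$ in $L^2(\phi_0)$. The constraints at a given $t$ define a convex set, which is closed by Fatou's lemma. For $t=0$, this set is also bounded. By weak compactness, it suffices to satisfy the constraints on every finite set $J\subset I$ containing $0$.

Let $\mathcal H$ be the space of Borel functions with at most linear growth. Consider the set of $(x,x')\in\RR^J\times\RR^J$ such that, for some $h\in\mathcal H$ and all $t\in J$,
\[
x_t\ge\log\E_te^h-\beta F(t),\qquad x_t'\ge\log\E_te^{-h}+\beta F(t).
\]
It is convex and stable under increasing the coordinates. Suppose that it does not contain $(\lambda w_s,\lambda w_{s'})$. By separation, there are weights $p_t,p_t'\ge0$, not all zero, such that for all $h\in\mathcal H$,
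\begin{equation}\label{eq:sep}
\Lambda(h)+\beta\sum_t(p_t'-p_t)F(t)\ge\lambda\sum_t\big(p_tw_s(t)+p_t'w_{s'}(t)\big),
\end{equation}
where $\Lambda(h)=\sum_tp_t\log\E_te^h+\sum_tp_t'\log\E_te^{-h}$. Constant functions $h$ show that $\sum p_t=\sum p'_t$. We normalize both sums to one, and restrict each sum to its positive weights.

For real vectors $a,b$, define $f_a=\sum p_te^{-a_t}\phi_t$, $f_b'=\sum p_t'e^{-b_t}\phi_t$ and
\[
\Psi(a,b)=2\int\sqrt{f_af_b'}+\sum p_ta_t+\sum p_t'b_t.
\]
This function is unchanged when a constant is added to $a$ and subtracted from $b$. We may therefore minimize it under the constraint $\min a=\min b$. If $z$ is this common value, then for some $\varepsilon>0$ not depending on $(a,b)$,
\[
\Psi(a,b)\ge\varepsilon e^{-z}+2z+\sum p_t(a_t-z)+\sum p_t'(b_t-z).
\]
So $\Psi$ has a global minimizer $(a,b)$. Put $h=\frac12\log(f_b'/f_a)\in\mathcal H$. The first-order conditions read $e^{a_t}=\E_te^h$ and $e^{b_t}=\E_te^{-h}$. Thus $q_t=\phi_te^{h-a_t}$ and $q_t'=\phi_te^{-h-b_t}$ are probability densities, and
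\[
\sum p_tq_t=\sqrt{f_af_b'}=\sum p_t'q_t'.
\]
Hence there are variables $(U,U',Y)$ such that $U$ and $U'$ have laws $p$ and $p'$, and $Y$ has density $q_t$ given $U=t$ and $q_t'$ given $U'=t$. They satisfy $\cK(U,Y)+\cK(U',Y)=-d\Lambda(h)$. Multiplying \eqref{eq:sep} by $d/\lambda$, we get $\Delta/r\ge1+D$, where
\[
D=1+\frac{d\,\PP(U\ne0)}s+\frac{d\,\PP(U'\ne0)}{s'}+\frac{\cK(U,Y)+\cK(U',Y)}\lambda.
\]
But $(U,U',Y)$ is a $(Ds,Ds';D\lambda,D\lambda)$-triple, so \eqref{eq:scale} gives $\Delta/r\le D$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:fourier}
For an $(s,s';\lambda,\lambda)$-triple, the function $\chi(u)=\int(e^{iut}-1)\,d(\mu'-\mu)$ satisfies $|\chi(u)|\le3\sqrt{d\lambda}\,e^{u^2/2}$. Moreover, if $|\chi|\le D$ on $[0,K]$ and $1/28\le Kh\le1$, then
\[
\int(1\wedge K^2t^2)\,d\mu'+K\Big|\int_{|t|\le h}t\,d\mu'\Big|\le A(s+D).
\]
\end{lemma}

\begin{proof}
By convexity, the divergence of the law of $Y$ from $\sum_t\PP(U=t)\cN(t,1)$ is at most $\lambda/d$. Pinsker's inequality gives $|\E e^{iuY}-e^{-u^2/2}\E e^{iuU}|\le\sqrt{2\lambda/d}$, and likewise for $U'$. As $\chi(u)=d(\E e^{iuU'}-\E e^{iuU})$, the first claim follows.

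Next, $|\int(e^{iut}-1)\,d\mu'|\le D+2s$ on $[0,K]$. To bound the first term, average the real part over $u\in[0,K]$ and use $1-(\sin z)/z\ge c(1\wedge z^2)$. For the second, take the imaginary part at $u=K$ and use $|\sin(Kt)-Kt\one_{|t|\le h}|\le A(1\wedge K^2t^2)$.
\end{proof}

\begin{lemma}\label{lem:pilot}
Let $r>0$ and let $g$ satisfy $\E_te^{|g|/r}<\infty$ for $t\in I$. Put
\[
G(t)=\E_tg,\qquad b=F-G+G(0),\qquad W(t)=\max_\pm\log\E_te^{\pm(g-G(t))/r}.
\]
Then $0\le W(t)\le2\E_t[\cosh((g-z)/r)-1]$ for every real $z$, and every $(s,s';\lambda,\lambda)$-triple satisfies
\[
|\Delta|\le\Big|\int b\,d(\mu'-\mu)\Big|+r\Big(2\lambda+2dW(0)+\int W\,d(\mu+\mu')\Big).
\]
\end{lemma}

\begin{proof}
With $X=\pm(g-z)/r$, we have $0\le\log\E_te^X-\E_tX\le\E_t[e^X-1-X]\le2\E_t[\cosh X-1]$. For the second claim, write
\[
\Delta=\int b\,d(\mu'-\mu)+d\,\E[g(Y)-G(U)]-d\,\E[g(Y)-G(U')]
\]
and apply \eqref{eq:DV} with $h(t,y)=\pm(g(y)-G(t))/r$.
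\end{proof}

\begin{lemma}\label{lem:sym}
If $M\le\sqrt{\log d}$, $s\le\sqrt d$, $s\le s'\le d$ and $\lambda\ge1$, then
\[
\omega(s,s';\lambda)\le A\,\omega(s,s';\lambda,1)+A\lambda^{10}\psi^*(s).
\]
\end{lemma}

\begin{proof}
Since $M^2\le2\log(d/s)$, Lemma~\ref{lem:basic} gives $\sqrt s\,\|F\|_\infty\le A\psi^*(s)$. As $\omega\le2d\|F\|_\infty$, we may assume that $\lambda\le c_0d^{1/10}$ for a small absolute constant $c_0$. In particular, $d\ge4$.

Fix an $(s,s';\lambda,\lambda)$-triple, and let $f_0=d\,\E\phi_U$ and $f_1=d\,\E\phi_{U'}$. The squared Hellinger distance is bounded by $\KL$. Comparing both mixtures with the law of $Y$, we see that $H=\|\sqrt{f_1}-\sqrt{f_0}\|_2\le2\sqrt\lambda$. If $s<\lambda$, we replace $U$ by $0$. This changes $\Delta$ by at most $\lambda\|F\|_\infty$ and $H$ by at most $\sqrt{2s}$. So from now on $H^2\le12\lambda$, and either $\mu=0$ or $\lambda\le s$.

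\medskip
\textbf{From Hellinger distance to divergence:} We claim that
\begin{equation}\label{eq:KL}
\int f_1\log(f_1/f_0)=\int\big(f_1\log(f_1/f_0)-f_1+f_0\big)\le A\lambda.
\end{equation}
On $\{f_1\le9f_0\}$, the second integrand is at most $A(\sqrt{f_1}-\sqrt{f_0})^2$. Elsewhere, it is at most $f_1\log(f_1/f_0)$. We treat the positive half-line, the other being symmetric.

Let $z$ be the smallest nonnegative point where $f_1\ge9f_0$, if there is one. Put $\ell=\sqrt{\log d}$ and $J_n=z+[n,n+1]/(4\ell)$ for $n\ge0$. The functions $\log(f_i/\phi_0)$ are $\ell$-Lipschitz, so $f_1\ge4f_0$ on $J_0$. Hence
\[
\int_{J_0}f_1\le4H^2\le48\lambda.
\]
Also $f_1\ge4f_0\ge2d\phi_0$ on $J_0$. If $z\le1.3\,\ell$, this gives $\int_{J_0}f_1\ge cd^{0.155}/\ell$, which is impossible for $c_0$ small enough.

So $z>1.3\,\ell$. It follows that $f_1(z)=9f_0(z)$ and that the derivative of $\log f_1$ is at most $-0.3\,\ell$ on $[z,\infty)$. Therefore $\int_{J_n}f_1\le48\lambda e^{-0.075n}$, while $\log(f_1/f_0)\le\log9+(n+1)/2$ on $J_n$. Summing over $n$ proves \eqref{eq:KL}.

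\medskip
\textbf{A new triple:} Let $\tilde Y=U'+\xi$, with $\xi$ an independent standard Gaussian variable. Given $\tilde Y=y$, draw $\tilde U=t$ with probability $d\,\PP(U=t)\phi_t(y)/f_0(y)$. Then $\cK(U',\tilde Y)=0$. The divergence of the law of $(\tilde U,\tilde Y)$ from that of $(U,U+\xi)$ is $d^{-1}\int f_1\log(f_1/f_0)$. By the chain rule and \eqref{eq:KL}, $\cK(\tilde U,\tilde Y)\le A\lambda$.

Let $\tilde\mu$ be the measure associated with $\tilde U$. If $\mu=0$, then $\tilde\mu=0$. Otherwise $\lambda\le s$, and the function $p=(\mu*\phi_0)/f_0\le1$ satisfies $\int p^2f_0\le s$. Thus
\[
|\tilde\mu-\mu|\le\int p\,|f_1-f_0|\le H^2+2H\sqrt s\le A\sqrt{s\lambda}\le As.
\]
In both cases, $(\tilde U,U',\tilde Y)$ is an $(As,s';A\lambda,0)$-triple, and its value differs from the original $\Delta$ by at most $A(\sqrt{s\lambda}+\lambda)\|F\|_\infty\le A\lambda\psi^*(s)$. We conclude by \eqref{eq:scale}.
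\end{proof}

\begin{lemma}\label{lem:rho}
Let $1\le s\le d$ and $\lambda,\tau>0$.
\begin{enumerate}
\item[(a)] $\rho(s,\sqrt{d\lambda})\le\omega(0,s;\lambda,0)$.
\item[(b)] $\bar F(u)\le\rho(s,\tau)\,(1/s+e^{u^2/2}/\tau)$ for all $u\ge0$.
\item[(c)] Under (H), $\kappa+\bar F(u)\le A\rho(s,\tau)\,(1/s+e^{u^2/32}/\tau)$ for all $u\ge0$.
\item[(d)] For every $\mu\ge0$ on $I\cap[-B,B]$, with $A$ depending only on $B$,
\[
\Big|\int F\,d\mu\Big|\le A\rho(s,\tau)\Big(\frac{|\mu|}s+\frac{|\int t\,d\mu|+\int t^2\,d\mu}\tau\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $U=0$, $U'$ with law $\mu/d+(1-|\mu|/d)\delta_0$, and $Y=U'+\xi$. Bounding $\KL$ by the $\chi^2$ divergence gives $\cK(U,Y)\le\|\mu\|_*^2/d$.

By homogeneity, $|\int F\,d\mu|\le\rho(s,\tau)(|\mu|/s+\|\mu\|_*/\tau)$ for every $\mu\ge0$. Taking $\mu=\delta_t$ gives (b). Under (H), $\kappa+\bar F(u)\le A\bar F(B\vee(u/4))$, so (c) follows from (b). Finally, (d) follows from $|\int t^k\,d\mu|\le B^{k-2}\int t^2\,d\mu$ for $k\ge2$.
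\end{proof}

\begin{lemma}\label{lem:sparse}
Assume (H). If $s\le\sqrt d$, $s\le s'\le d$ and $\lambda\ge1$, then
\[
\omega(s,s';\lambda)\le A\rho(s',\sqrt{d\lambda})+A\lambda\psi^*(s).
\]
\end{lemma}

\begin{proof}
Fix an $(s,s';\lambda,\lambda)$-triple and set
\[
\tau=\sqrt{d\lambda},\qquad a=B+\sqrt{8\log(d/s^2)},\qquad P=\kappa+\bar F(2a),\qquad r=sP.
\]
Then $e^{-a^2/16}\le s/\sqrt d$ and $e^{a^2/32}\le A\sqrt d/s$. By (H), Lemma~\ref{lem:rho}(a),(c) and \eqref{eq:minimax}, $r\le A\rho(s,\sqrt d)\le A\psi^*(s)$.

\medskip
$1^\circ$. \textit{Size of $\mu'$.} Lemma~\ref{lem:fourier} with $K=h=1$ gives
\begin{equation}\label{eq:near}
\int(1\wedge t^2)\,d\mu'+\Big|\int_{|t|\le1}t\,d\mu'\Big|\le A\tau.
\end{equation}
We also claim that, for an absolute constant $A_0$ and all $u\ge1$,
\begin{equation}\label{eq:tail}
\mu'(|t|>u)\le A_0\big(s+\lambda+\tau e^{-u^2/16}\big).
\end{equation}
Let $p(t)=\E_t\one_{|y|>u/2}$ and $0<\beta\le1/2$. Apply \eqref{eq:DV} to $\beta\one_{|y|>u/2}$ for $U$ and to its opposite for $U'$, and add the two inequalities. This gives
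\[
(\beta-\beta^2)\,d\,\E p(U')\le(\beta+\beta^2)\,d\,\E p(U)+2\lambda,
\]
so that $d\,\E p(U')\le(1+4\beta)(dp(0)+s)+4\lambda/\beta$. Now $p\ge p(0)$ everywhere, and $p(t)-p(0)\ge1-3\Phi(-1/2)>0$ for $|t|>u$. Hence
\[
c\,\mu'(|t|>u)\le3s+4\beta dp(0)+4\lambda/\beta.
\]
Optimizing over $\beta$ and using $p(0)\le e^{-u^2/8}$ proves \eqref{eq:tail}. In particular, $\mu'(|t|>a)\le As\lambda$.

\medskip
$2^\circ$. \textit{Large coordinates.} We apply Lemma~\ref{lem:pilot} to $g(y)=F([y])\one_{|y|>2a}$. For all $t\in I$, we have $|g(y)-F(t)|\le AP(1+|y-t|)$. Hence $|b|\le AP$ and $W\le A/s^2$.

For $|t|\le a$, we also have $|g(y)|\le AP(1+|y-t|)\one_{|y-t|>a}$. For such $t$, it follows that
\[
W(t)\le\frac{Ae^{-a^2/4}}{s^2}\le\frac Ad,\qquad|G(t)|+|G'(t)|+|G''(t)|\le APe^{-a^2/4}\le\frac{Ar}{\sqrt d}.
\]
Thus $|G(t)-G(0)-G'(0)\,t\one_{|t|\le1}|\le Ar(1\wedge t^2)/\sqrt d$ for $|t|\le a$. By \eqref{eq:near}, $|\int_{|t|\le a}(G-G(0))\,d\mu'|\le Ar\sqrt\lambda$. Lemma~\ref{lem:pilot} now gives
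\[
|\Delta|\le Ar\lambda+\Big|\int_{|t|\le a}F\,d\mu'\Big|.
\]

$3^\circ$. \textit{Small coordinates.} By \eqref{eq:near} and Lemma~\ref{lem:rho}(d), the integral over $|t|\le B$ is at most $A\rho(s',\tau)$ in absolute value.

From the restriction of $\mu'$ to $B<|t|\le a$, remove the mass $A_0(s+\lambda)$ lying farthest from the origin, or all the mass if there is less. The removed part contributes at most $A_0(s+\lambda)P\le Ar\lambda$. By \eqref{eq:tail}, the remaining measure $\mu''$ satisfies $\mu''(|t|>u)\le A_0\tau e^{-u^2/16}$ for all $u\ge1$. So $\int e^{t^2/32}\,d\mu''\le A\tau$. Since $|\mu''|\le s'$, Lemma~\ref{lem:rho}(c) gives $\int|F|\,d\mu''\le A\rho(s',\tau)$, and the lemma follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Brown and Low(1996)]{BL96}
L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.}, 24:2524--2535, 1996.

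\bibitem[Cai and Low(2005)]{CL05}
T.~T. Cai and M.~G. Low. On adaptive estimation of linear functionals. \emph{Ann. Statist.}, 33:2311--2343, 2005.

\bibitem[Cai and Low(2011)]{CL11}
T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39:1012--1041, 2011.

\bibitem[Carpentier and Verzelen(2019)]{CV}
A.~Carpentier and N.~Verzelen. Adaptive estimation of the sparsity in the Gaussian vector model. \emph{Ann. Statist.}, 47:93--126, 2019.

\bibitem[Collier and Comminges(2019)]{CC19}
O.~Collier and L.~Comminges. Minimax optimal estimators for general additive functional estimation. arXiv:1908.11070, 2019.

\bibitem[Collier et~al.(2017)]{CCT17}
O.~Collier, L.~Comminges and A.~B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.}, 45:923--958, 2017.

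\bibitem[Collier et~al.(2018)]{CCTV}
O.~Collier, L.~Comminges, A.~B. Tsybakov and N.~Verzelen. Optimal adaptive estimation of linear functionals under sparsity. \emph{Ann. Statist.}, 46:3130--3150, 2018.

\bibitem[Collier et~al.(2020)]{CCT20}
O.~Collier, L.~Comminges and A.~B. Tsybakov. On estimation of nonsmooth functionals of sparse normal means. \emph{Bernoulli}, 26:1989--2020, 2020.

\bibitem[Donoho and Liu(1991)]{DL91}
D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19:633--667, 1991.

\bibitem[Jiao et~al.(2015)]{JVHW}
J.~Jiao, K.~Venkat, Y.~Han and T.~Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inform. Theory}, 61:2835--2885, 2015.

\bibitem[Juditsky and Nemirovski(2009)]{JN09}
A.~Juditsky and A.~Nemirovski. Nonparametric estimation by convex programming. \emph{Ann. Statist.}, 37:2278--2300, 2009.

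\bibitem[Juditsky and Nemirovski(2018)]{JN18}
A.~Juditsky and A.~Nemirovski. Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. arXiv:1804.00355, 2018.

\bibitem[Lepski(1990)]{Lep}
O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35:454--466, 1990.

\bibitem[Lepski et~al.(1999)]{LNS}
O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.

\bibitem[Polyanskiy and Wu(2019)]{PW}
Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

\bibitem[Timan(1963)]{Timan}
A.~F. Timan. \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon Press, 1963.

\bibitem[Wu and Yang(2016)]{WY}
Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 62:3702--3720, 2016.

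\bibitem[Xie and Huang(2025)]{XH}
J.~Xie and D.~Huang. Minimax and adaptive estimation of general linear functionals under sparsity. arXiv:2509.25595, 2025.

\end{thebibliography}

\end{document}
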